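\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rT}{\varrho_T}
\newcommand{\id}{\mathcal{I}}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\gm}{\phi_{GM}}
\newcommand{\cP}{\mathcal{P}(n,d,\Delta)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Alignment Strength and Correlation\\ for Sparse, Unaligned Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider correlated Bernoulli graphs on $n$ vertices with average expected degree $d$ and all expected degrees at most $\Delta$. We prove that the alignment strength of an optimal graph matching converges to the total correlation, for all such parameters, if and only if $d/(\sqrt{\log n}+\log\Delta)\to\infty$. The natural alignment need not be known, or even recoverable. We find the order of the worst-case error and its exact constant in each of two regimes. Over a wide range of degrees, no estimator based on the unlabeled graphs has a smaller order of error.
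\end{abstract}

\section{Overview}\label{S:overview}

Let $G$ and $H$ be graphs on $[n]:=\{1,\ldots,n\}$. A \emph{pair} is a two-element subset of $[n]$. For a pair $a$, let $X_a$ and $Y_a$ be the indicators that $a$ is an edge of $G$ and of $H$. For a bijection $\phi$ of $[n]$, write $\phi a$ for the image of $a$, and put
\[
D(\phi):=\sum_a|X_a-Y_{\phi a}|,\qquad
\bar D:=\frac1{n!}\sum_{\phi}D(\phi),\qquad
\st(G,H,\phi):=1-\frac{D(\phi)}{\bar D}.
\]
The last quantity, which we take to be $1$ if $\bar D=0$, is the \emph{alignment strength} of Fishkind, Meng, Sun, Priebe and Lyzinski \cite{FMSPL}. A \emph{graph matching solution} $\gm$ is a minimizer of $D$, and we write $D_*:=D(\gm)$.

The main theorem of \cite{FMSPL} concerns correlated Bernoulli graphs whose expected density is bounded away from $0$ and $1$. It says that $\st(G,H,\id)-\rT\to0$ almost surely, where the identity $\id$ is the natural alignment and $\rT$ is the total correlation. It thus applies to dense graphs whose alignment is known. For unaligned graphs, \cite{FMSPL} proposes the statistic $\st(G,H,\gm)$. However, an optimized bijection also fits noise, and this produces the ``phantom alignment strength'' studied in \cite{phantom}.

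We determine when this effect is negligible, without assuming any structure in the edge probabilities. Let $d$ be the average of the expected degrees and let $\Delta$ be an upper bound on them, after complementing both graphs if the expected density exceeds $1/2$. The condition is
\begin{equation}\label{eq:cond}
\frac{d}{\sqrt{\log n}+\log\Delta}\longrightarrow\infty .
\end{equation}
A routine union bound over all bijections requires $d/\log n\to\infty$. For graphs with comparable expected degrees, \eqref{eq:cond} shows that the true threshold is $\sqrt{\log n}$. The size of the error is governed by
\[
\alpha:=\frac{\sqrt{\log n}}{2d}\qquad\text{and}\qquad
\beta:=\frac{4}{3\sqrt3}\sqrt{\frac{\log\Delta}{d}} .
\]
The first comes from exchanging whole clusters of vertices. The second comes from exchanging vertices that have the same potential neighbors.

The paper is organized as follows.

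Section \ref{S:setting} describes the model and reduces the upper bounds to the case of independent graphs.

Section \ref{S:main} proves our main result, Theorem \ref{thm:main}. Under \eqref{eq:cond}, $\st(G,H,\phi)-\rT\to0$ almost surely, with error $\alpha+O(\beta)$, simultaneously for all $\phi$ with $D(\phi)\le D(\id)$. These bijections include $\id$, $\gm$, and the seeded graph matching solution for any set of correct seeds.

Sections \ref{S:constant} and \ref{S:sharp} show that this is best possible (Theorem \ref{thm:sharp}). The worst-case mean error of $\st(G,H,\gm)$ has order $\min\{1,\alpha+\beta\}$, so \eqref{eq:cond} is necessary. The error tends to $1$ if $\alpha+\beta\to\infty$. Under \eqref{eq:cond} and $d=o(n)$, it is asymptotic to $\alpha$ when $\beta=o(\alpha)$, and to $\beta$ when $\alpha=o(\beta)$.

Section \ref{S:minimax} compares alignment strength with all other estimators based on the unlabeled graphs (Theorem \ref{thm:minimax}). Section \ref{S:discussion} discusses earlier work and what remains open.

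\section{Random graph setting: correlated Bernoulli graphs of any density}\label{S:setting}

Each pair $a$ has a \emph{Bernoulli parameter} $p_a\in[0,1]$ and an \emph{edge correlation} $r_a\in[0,1]$. Put $v_a:=p_a(1-p_a)$. The vectors $(X_a,Y_a)$ are independent, both coordinates are Bernoulli$(p_a)$, and their covariance is $r_av_a$. Let $\mu\in(0,1)$ be the mean of the $p_a$. The expected degree of vertex $i$ is $d_i:=\sum_{a\ni i}p_a$, and the mean of the $d_i$ is $d:=(n-1)\mu$. Define
\[
\Lambda:=\e D(\id)=2\sum_a(1-r_a)v_a,\qquad B:=nd(1-\mu),\qquad \rT:=1-\frac{\Lambda}{B}.
\]
Concavity of $p(1-p)$ gives $0\le\rT\le1$. This is the \emph{total correlation} in the form given in \cite{FAMLP}. In the model of \cite{FMSPL}, all $r_a$ equal one number $\varrho_e$. Then $1-\rT=(1-\varrho_e)(1-\varrho_h)$, where $\varrho_h$ is the variance of the $p_a$ divided by $\mu(1-\mu)$. Our lower bounds all use constant $r_a$, so every result also holds within that model.

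Complementing both graphs changes neither $\st$ nor $\rT$, so we take $\mu\le1/2$. Throughout, $d$ and $\Delta$ are functions of $n$ with
\[
1\le d\le (n-1)/2,\qquad d\le\Delta\le n-1 .
\]
Let $\cP$ be the class of all parameters with mean expected degree $d$ and $\max_i d_i\le\Delta$. Asymptotic notation refers to $n\to\infty$ and is uniform over the class. Logarithms are natural.

We use three known facts. First, if $e_G$ and $e_H$ are the edge counts, then $\bar D=e_G+e_H-2e_Ge_H/\binom n2$ \cite[Lemma 1]{FMSPL}. Both partial derivatives of this expression lie in $[-1,1]$, so
\begin{equation}\label{eq:denom}
|\bar D-B|\le|e_G-nd/2|+|e_H-nd/2| .
\end{equation}
Second, if $S$ is a sum of independent $[0,1]$-valued variables and $\e S\le A$, then Bernstein's inequality \cite{BLM} gives
\begin{equation}\label{eq:bern}
\p\big[\,|S-\e S|>\sqrt{8A\log n}+4\log n\,\big]\le2n^{-4}.
\end{equation}
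Third, if $z$ takes values in an interval of length $c$ and $\e z\le0$, then Hoeffding's lemma \cite{BLM} gives $\log\e e^{tz}\le c^2t^2/8$ for all $t\ge0$.

For $m>0$ and $L\ge3$, an \emph{independent $(m,L)$-model} is a choice of parameters with all $r_a=0$, with $\sum_ap_a\le m$, and with $1+d_i\le L$ for all $i$. No condition on $\mu$ is imposed on such a model. Its \emph{gain} is the random variable
\[
\Gamma:=2\sum_av_a-D_* .
\]
The next lemma shows that it is enough to bound the gain. Its proof, in Appendix A, represents edge correlation by random Bernoulli parameters. This reverses an observation in \cite[Theorem 2]{phantom}.

\begin{lemma}\label{lem:reduce}
Let $n$ be large, and put
\[
\tau:=\sqrt{8nd\log n}+4\log n,\qquad m:=nd/2+\tau,\qquad L:=2\Delta+7\log n .
\]
Suppose that $\gamma\ge0$ satisfies $\p[\Gamma>\gamma]\le n^{-3}$ in every independent $(m,L)$-model. Then for any parameters in $\cP$, with probability at least $1-n^{-2}$,
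\begin{equation}\label{eq:sandwich}
\Lambda-\gamma-\tau\le D_*\le D(\id)\le\Lambda+\tau,\qquad|\bar D-B|\le2\tau,
\end{equation}
and consequently
\begin{equation}\label{eq:reduce}
\max_{\phi:\,D(\phi)\le D(\id)}|\st(G,H,\phi)-\rT|\le\frac{\gamma+3\tau}{B-2\tau}.
\end{equation}
\end{lemma}

Note that $nd/2\le B\le nd$, that $m\sim nd/2$, and that $\tau/B=o(d^{-1/2})$.

\section{Optimal alignment strength is total correlation, asymptotically}\label{S:main}

Lemmas \ref{lem:split}--\ref{lem:gain} concern an independent $(m,L)$-model. For a bijection $\phi$, let $F_\phi$ be the graph on $[n]$ whose edges are the pairs $a$ with $X_a=Y_{\phi a}=1$. Let $\cS_\phi$ be the partition of $[n]$ into the components of $F_\phi$. Its parts are connected in $G$, and their images under $\phi$ are connected in $H$. A partition \emph{splits} a pair if the two vertices lie in different parts.

We will describe $\phi$ along a spanning forest of $F_\phi$. The image of a root has $n$ possibilities, but every other vertex must be mapped to a neighbor of the image of its parent. Thus a cost of $\log n$ is paid only once for each component.

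In this section a \emph{forest} has vertex set $[n]$ and one root in each tree. It is determined by giving, for each vertex, either its parent or the fact that it is a root. Hence
\begin{equation}\label{eq:forests}
\sum_{\text{forests }T}\p[T\subseteq G]\le\prod_i(1+d_i)\le L^n .
\end{equation}

\begin{lemma}\label{lem:split}
Fix a set $Q$ of pairs and $\lambda>0$. Let $y_a$ be a function of $X_a$ with $\log\e e^{\lambda y_a}\le\lambda u_a$, where $u_a\ge0$. With probability at least $1-e^{-2n}$, every partition $\cS$ of $[n]$ into sets connected in $G$ satisfies
\[
\sum_{a\in Q\text{ split by }\cS}y_a\le\sum_{a\in Q}u_a+\frac{3n\log L}{\lambda}.
\]
The same holds with $Y_a$ and $H$ in place of $X_a$ and $G$.
\end{lemma}

\begin{proof}
Every such partition consists of the trees of a forest $T\subseteq G$. For fixed $T$, the inequality fails with probability at most $L^{-3n}$, by the exponential Markov inequality. No edge of $T$ is split, so this failure is independent of the event $T\subseteq G$. By \eqref{eq:forests}, the total failure probability is at most $L^{-2n}\le e^{-2n}$.
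\end{proof}

\begin{lemma}\label{lem:unsplit}
Fix a set $Q$ of pairs and $\lambda,\kappa>0$. For all pairs $a,b$, let $z_{ab}\le1$ be a function of $(X_a,Y_b)$, and let $u_{ab}\ge0$ be a number, such that
\[
\log\e e^{\lambda z_{ab}}\le\lambda u_{ab}\qquad\text{and}\qquad
\log\e e^{tz_{ab}}\le\kappa t^2\quad\text{for all }t\ge0 .
\]
With probability at least $1-e^{-2n}$, every bijection $\phi$ satisfies
\[
\sum_{a\in Q\text{ not split by }\cS_\phi}z_{a,\phi a}\le\sum_{a\in Q}u_{a,\phi a}+n\sqrt{2\kappa\log n}+n+\frac{5n\log L}{\lambda}.
\]
\end{lemma}

\begin{proof}
Put $\omega:=\sqrt{2\kappa\log n}$. Consider triples $(T,\cC,\psi)$, where $T$ is a forest, $\cC$ is a set of its trees, and $\psi$ is an injection from the vertices of these trees into $[n]$. For a tree $S\in\cC$ with $|S|$ vertices, let $Q_S$ consist of the pairs of $Q$ that lie inside $S$ and are not edges of $T$. Put
\[
\xi_S:=\sum_{a\in Q_S}(z_{a,\psi a}-u_{a,\psi a})-\omega|S|,\qquad
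t_S:=\max\Big\{\lambda,\frac{\omega}{\kappa|S|}\Big\}.
\]
The summands are independent, because $G$ and $H$ are independent and $\psi$ is injective. Consider the logarithmic moment generating function of their sum at $t_S$. If $t_S=\lambda$, it is at most $0$. Otherwise it is at most $\kappa t_S^2|S|^2/2=\log n$. In both cases $t_S\,\omega|S|\ge\omega^2/\kappa=2\log n$, so
\begin{equation}\label{eq:root}
\e e^{t_S\xi_S}\le1/n .
\end{equation}

Call the triple \emph{present} if $T\subseteq G$ and $\psi$ maps every edge of the trees in $\cC$ to an edge of $H$. Define
\[
\Omega:=\sum_{(T,\cC,\psi)\text{ present}}\exp\Big(\sum_{S\in\cC}t_S\xi_S\Big).
\]
For a fixed triple, its presence and the variables $\xi_S$ depend on disjoint sets of edge indicators, so they are independent. For fixed $T$ and $\cC$, summing over the images of the vertices from the leaves toward the roots gives
\[
\sum_\psi\ \prod_{a\text{ an edge of a tree in }\cC}p_{\psi a}\le n^{|\cC|}L^n .
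\]
By \eqref{eq:root}, the factor $n^{|\cC|}$ cancels. Each $T$ allows at most $2^n$ choices of $\cC$, so \eqref{eq:forests} gives $\e\Omega\le(2L^2)^n$. With probability at least $1-e^{-2n}$ we therefore have $\Omega\le(2e^2L^2)^n\le L^{5n}$.

Assume this event, and let $\phi$ be given. Take a forest $T\subseteq F_\phi$ whose trees span the components of $F_\phi$, and compute $\xi_S$ for each of its trees using $\phi$. Let $\cC$ consist of the trees with $\xi_S>0$, and let $\psi$ be the restriction of $\phi$ to them. This triple is present, so
\[
\lambda\sum_{S}\xi_S\le\sum_{S\in\cC}t_S\xi_S\le\log\Omega\le5n\log L .
\]
The only unsplit pairs of $Q$ that lie in no $Q_S$ are edges of $T$, and these contribute at most $n$. Since $\sum_S|S|=n$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:gain}
With probability at least $1-3e^{-2n}$,
\[
\Gamma\le\tfrac12n\sqrt{\log n}+n+2\sqrt{22\,mn\log L}.
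\]
\end{lemma}

\begin{proof}
Put $z_{ab}:=v_a+v_b-|X_a-Y_b|$, so that $\Gamma=\max_\phi\sum_az_{a,\phi a}$. The variable $|X_a-Y_b|$ is Bernoulli with mean
\[
p_a+p_b-2p_ap_b=v_a+v_b+(p_a-p_b)^2,
\]
which lies between $v_a+v_b$ and $p_a+p_b$. Any Bernoulli$(q)$ variable $I$ satisfies
\begin{equation}\label{eq:lowertail}
\log\e e^{t(q-I)}\le q(e^{-t}-1+t)\le qt^2/2\qquad(t\ge0).
\end{equation}
By this and Hoeffding's lemma, Lemma \ref{lem:unsplit} applies for any $\lambda>0$, with $Q$ the set of all pairs, $\kappa=1/8$ and $u_{ab}=\lambda(p_a+p_b)/2$. So the pairs not split by $\cS_\phi$ contribute at most
\[
\lambda m+\tfrac12n\sqrt{\log n}+n+5n(\log L)/\lambda .
\]

If $a$ is split by $\cS_\phi$, then $X_aY_{\phi a}=0$, and hence $z_{a,\phi a}=(v_a-X_a)+(v_{\phi a}-Y_{\phi a})$. Since $v_a\le p_a$, \eqref{eq:lowertail} shows that Lemma \ref{lem:split} applies to $y_a=v_a-X_a$ with $u_a=\lambda p_a/2$. We use it in $G$ for $\cS_\phi$, and in $H$ for the image of $\cS_\phi$. The split pairs then contribute at most $\lambda m+6n(\log L)/\lambda$. Add the two bounds and take $\lambda=\sqrt{11n(\log L)/(2m)}$.
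\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $d\ge\sqrt{\log n}$, then for any parameters in $\cP$, with probability at least $1-n^{-2}$,
\[
\max_{\phi:\,D(\phi)\le D(\id)}|\st(G,H,\phi)-\rT|\le\frac{\sqrt{\log n}}{2d}+20\sqrt{\frac{\log\Delta}{d}} .
\]
Under \eqref{eq:cond}, this maximum tends to $0$ almost surely. In particular, $\st(G,H,\gm)-\rT\stackrel{a.s.}{\to}0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reduce} with $\gamma$ equal to the bound in Lemma \ref{lem:gain}. Since $\Delta\ge\sqrt{\log n}$, we have $L\le9\Delta^2$, so $\log L\le(2+o(1))\log\Delta$. The three terms of $\gamma/B$ are at most
\[
\frac{\alpha}{1-\mu}\le\alpha+\frac{\sqrt{\log n}}{n-1},\qquad\frac2d,\qquad
\big(4\sqrt{22}+o(1)\big)\sqrt{\frac{\log\Delta}{d}} .
\]
The quantities $\sqrt{\log n}/(n-1)$, $2/d$ and $\tau/B$ are all $o(d^{-1/2})$, uniformly in the allowed $d$ and $\Delta$. Since $\alpha\le1/2$ and $4\sqrt{22}<19$, the bound follows from \eqref{eq:reduce}. The Borel--Cantelli lemma gives almost sure convergence.
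\end{proof}

The main theorem of \cite{FMSPL} is the case in which $d$ has order $n$ and $\phi=\id$. Vertices of high degree can be ignored if they carry a negligible share of the edges.

\begin{corollary}\label{cor:trim}
Suppose that $d/\sqrt{\log n}\to\infty$, and that $\sum_{i:\,d_i>\Delta_0}d_i=o(nd)$ for some $\Delta_0\ge d$ with $\log\Delta_0=o(d)$. Then the almost sure conclusion of Theorem \ref{thm:main} holds.
\end{corollary}

\begin{proof}
Delete from both graphs all edges at vertices with $d_i>\Delta_0$. By \eqref{eq:bern}, with probability at least $1-4n^{-4}$ only $o(nd)$ edges are deleted, and each deletion changes $D_*$ by at most $1$. The new graphs are correlated Bernoulli graphs that satisfy \eqref{eq:cond}, and their value of $\Lambda$ differs from the old one by $o(nd)$. Applying Lemma \ref{lem:gain} and \eqref{eq:sandwich} to them shows that the original graphs have $D_*\ge\Lambda-o(nd)$ with probability $1-O(n^{-2})$. The bounds on $D(\id)$ and $\bar D$ in \eqref{eq:sandwich} do not involve $\Delta$. We conclude as in \eqref{eq:reduce}.
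\end{proof}

For example, suppose that $\frac1n\sum_i(d_i/d)^{1+\epsilon}$ is bounded for some fixed $\epsilon>0$. Then we may take $\Delta_0=d^2$, and $d/\sqrt{\log n}\to\infty$ is enough.

\section{A sharper bound on the second error term}\label{S:constant}

We continue with an independent $(m,L)$-model. To obtain the constant in $\beta$ we need a score of smaller variance, and a description of $\phi$ that costs only $(1+o(1))\log L$ for each vertex.

Put $\tilde X_a:=X_a-p_a$, $\tilde Y_a:=Y_a-p_a$, and
\[
Z_{ab}:=\tfrac12\big[\tilde X_a^2+\tilde Y_b^2-(X_a-Y_b)^2\big].
\]
For every $\phi$,
\begin{equation}\label{eq:DZ}
D(\phi)=\sum_a\tilde X_a^2+\sum_a\tilde Y_a^2-2\sum_aZ_{a,\phi a}.
\end{equation}
With $\delta:=p_a-p_b$, expanding the squares in two ways gives
\begin{align}
Z_{ab}&=\tilde X_a\tilde Y_b-\delta(\tilde X_a-\tilde Y_b)-\delta^2/2\label{eq:Z1}\\
&=X_aY_b+(p_a^2/2-p_aX_a)+(p_b^2/2-p_bY_b).\label{eq:Z2}
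\end{align}

\begin{lemma}\label{lem:score}
We have $Z_{ab}\le1$, and $\log\e e^{tZ_{ab}}\le t^2/2$ for all $t\ge0$. For $0<\lambda\le1/4$,
\[
\log\e e^{\lambda Z_{ab}}\le\tfrac12\lambda^2e^{2\lambda}v_av_b\le\lambda^2v_av_b .
\]
Moreover, $\e\exp(p_a^2/2-p_aX_a)\le1$.
\end{lemma}

\begin{proof}
By definition $Z_{ab}\in[-1/2,1]$, and \eqref{eq:Z1} gives $\e Z_{ab}=-\delta^2/2$. Hoeffding's lemma gives the first bound. The variables $\tilde X_a\tilde Y_b$, $\tilde X_a$ and $\tilde Y_b$ are uncorrelated, so $\operatorname{Var}Z_{ab}\le v_av_b+\delta^2/2$. Now $Z_{ab}-\e Z_{ab}\le2$, and $e^x\le1+x+\frac12e^{2\lambda}x^2$ for $x\le2\lambda$. Hence
\[
\log\e e^{\lambda Z_{ab}}\le-\lambda\delta^2/2+\tfrac12\lambda^2e^{2\lambda}(v_av_b+\delta^2/2).
\]
For $\lambda\le1/4$ the coefficient of $\delta^2$ is negative, and $e^{2\lambda}\le2$. Finally, with $p=p_a$,
\[
\log\e\exp(p^2/2-pX_a)\le p^2/2-p(1-e^{-p})\le(p^3-p^2)/2\le0 .\qedhere
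\]
\end{proof}

\begin{lemma}\label{lem:landmarks}
Let $0<\eta<1$ and $m\ge n/\eta$. There is a nonrandom family $\cN$ of injections from subsets of $[n]$ into $[n]$, with
\[
\log|\cN|\le n\log\frac{18L}{\eta^3}+\frac{4n^2\log n}{\eta m},
\]
such that every bijection $\phi$ has a restriction $\phi|_U\in\cN$ with $\sum_{a\not\subseteq U}v_av_{\phi a}\le3\eta m$.
\end{lemma}

\begin{proof}
Let $K$ be the graph of pairs with $p_a\ge\eta$. It has at most $m/\eta$ edges and maximum degree at most $L/\eta$. Given $\phi$, let $K_\phi:=\{a\in K:\phi a\in K\}$.

Put $\theta:=n/(\eta m)\le1$, and form a set $R$ by selecting each vertex independently with probability $\theta$. Let $U$ be the set of vertices that have a $K_\phi$-neighbor in $R$. Since $j(1-\theta)^j\le1/\theta$ for all $j\ge0$,
\[
\e|R|=\theta n,\qquad\e\sum_{i\in R}\deg_K(i)\le\frac{2n}{\eta^2},\qquad
\e\sum_{i\notin U}\deg_{K_\phi}(i)\le\frac n\theta=\eta m .
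\]
By Markov's inequality, we can fix $R$ so that each of these three quantities is at most four times the displayed value.

At most $4\eta m$ pairs of $K_\phi$ are not contained in $U$, and each has $v_av_{\phi a}\le1/16$. A pair outside $K_\phi$ has $v_av_{\phi a}\le\eta(p_a+p_{\phi a})$. Hence $\sum_{a\not\subseteq U}v_av_{\phi a}\le3\eta m$.

Let $\cN$ consist of the restrictions $\phi|_U$ obtained in this way. Each can be specified in three steps. First give $R$ and $\phi|_R$, in at most $2^nn^{4\theta n}$ ways. Next, for each vertex, either declare it to be outside $U$ or name one of its $K_\phi$-neighbors in $R$. That vertex is also a $K$-neighbor, so by the inequality of arithmetic and geometric means the number of choices is at most
\[
\Big(1+\frac1n\sum_{i\in R}\deg_K(i)\Big)^n\le(9/\eta^2)^n .
\]
Finally, give the image of each vertex of $U$. It is a $K$-neighbor of the image of the named vertex, so there are at most $(L/\eta)^n$ choices in all. Multiplying the three counts proves the bound.
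\end{proof}

\begin{lemma}\label{lem:sharpgain}
Suppose that $L\to\infty$, $n\log L=o(m)$ and $n\log n=o(m\log L)$. Fix $\epsilon>0$. For all large $n$, in every independent $(m,L)$-model,
\[
\p\Big[\Gamma>\big(\sqrt{32/27}+\epsilon\big)\sqrt{mn\log L}\Big]\le n^{-3}.
\]
\end{lemma}

\begin{proof}
Put $J:=\sqrt{mn\log L}$. By hypothesis, $n\log L$ and $n\sqrt{\log n}$ are $o(J)$. Fix $\eta\in(0,1)$ and take $\cN$ from Lemma \ref{lem:landmarks}. Then $\log|\cN|+n\le(1+o(1))n\log L$.

\emph{Pairs inside $U$.} Since $p(1-p)^2\le4/27$, the Cauchy--Schwarz inequality gives, for each $\psi\in\cN$ with domain $U$,
\[
\sum_{a\subseteq U}v_av_{\psi a}\le\sum_av_a^2\le\frac{4m}{27}.
\]
Let $\lambda:=\sqrt{27n(\log L)/(2m)}$, which tends to $0$. By Lemma \ref{lem:score} and a union bound, with probability at least $1-e^{-n}$ every $\psi\in\cN$ satisfies
\begin{equation}\label{eq:inside}
\sum_{a\subseteq U}Z_{a,\psi a}\le\frac{2\lambda e^{2\lambda}m}{27}+\frac{\log|\cN|+n}{\lambda}\le\big(\sqrt{8/27}+o(1)\big)J .
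\end{equation}

\emph{The other pairs.} Let $\lambda':=\sqrt{n(\log L)/(\eta m)}$, which also tends to $0$. For every $U\subseteq[n]$, put $Q_U:=\{a:a\not\subseteq U\}$. Apply Lemma \ref{lem:unsplit} to $Q_U$ and $Z_{ab}$, with parameter $\lambda'$, with $\kappa=1/2$ and with $u_{ab}=\lambda'v_av_b$. Apply Lemma \ref{lem:split} to $Q_U$ and $y_a=p_a^2/2-p_aX_a$, with parameter $1$ and $u_a=0$, and do the same in $H$. Lemma \ref{lem:score} verifies the hypotheses. The conclusions hold for all $U$ at once with probability at least $1-3\cdot2^ne^{-2n}\ge1-3e^{-n}$.

Given $\phi$, choose $U$ as in Lemma \ref{lem:landmarks}. The pairs of $Q_U$ not split by $\cS_\phi$ contribute to $\sum_aZ_{a,\phi a}$ at most
\[
3\eta m\lambda'+n\sqrt{\log n}+n+5n(\log L)/\lambda'=(8\sqrt\eta+o(1))J .
\]
For the split pairs of $Q_U$, the first term of \eqref{eq:Z2} vanishes. Their images are exactly the pairs of $Q_{\phi(U)}$ that are split by the image of $\cS_\phi$. So they contribute at most $6n\log L=o(J)$. Together with \eqref{eq:inside}, this gives
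\[
\max_\phi\sum_aZ_{a,\phi a}\le\big(\sqrt{8/27}+8\sqrt\eta+o(1)\big)J .
\]

By \eqref{eq:bern}, with probability at least $1-4n^{-4}$ both $\sum_a\tilde X_a^2$ and $\sum_a\tilde Y_a^2$ are within $o(J)$ of $\sum_av_a$. Then \eqref{eq:DZ} gives $\Gamma\le(\sqrt{32/27}+16\sqrt\eta+o(1))J$. Choose $\eta$ with $16\sqrt\eta<\epsilon$.
\end{proof}

\section{The threshold and the constants are best possible}\label{S:sharp}

The worst-case mean error of optimal alignment strength is
\[
\cE:=\sup_{\cP}\e\,|\st(G,H,\gm)-\rT| .
\]
Both $\st(G,H,\gm)$ and $\rT$ lie in $[0,1]$, so $\cE\le1$.

All examples in this section have $r_a=0$. Since $D_*\le\bar D$, we have $1-\st(G,H,\gm)\le(D_*+|\bar D-B|)/B$. By \eqref{eq:denom}, $\e|\bar D-B|\le\sqrt{2nd}$. Since $\e\Gamma=\Lambda-\e D_*\ge0$, each example in $\cP$ gives
\begin{equation}\label{eq:lower}
\cE\ge\frac{\e\Gamma}{nd}-\sqrt{\frac8{nd}} .
\end{equation}
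The last term is $o(\min\{1,\alpha\})$, because $\alpha\sqrt{nd}\ge\frac12\sqrt{\log n}$. Moreover, let $\phi$ be a bijection, possibly depending on $G$ and $H$, such that $p_{\phi a}=p_a$ for all $a$. Then \eqref{eq:DZ} and \eqref{eq:Z1} give
\begin{equation}\label{eq:preserve}
\e\Gamma\ge2\,\e\sum_a\tilde X_a\tilde Y_{\phi a}.
\end{equation}

We will build such bijections by solving linear assignment problems. Let $x_1,\ldots,x_M$ and $y_1,\ldots,y_M$ be independent vectors, each with $k$ independent coordinates distributed as Bernoulli$(p)-p$. Define
\[
g(M,k,p):=\frac1M\,\e\max_\sigma\sum_{i=1}^M\langle x_i,y_{\sigma(i)}\rangle,
\]
where $\sigma$ ranges over the permutations of $[M]$. The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:pool}
Let $M\to\infty$, and let $k\ge1$ and $p\in[1/6,1/2]$ vary arbitrarily.
\begin{enumerate}
\item[(i)] Eventually $g(M,k,p)\ge\frac1{15}\min\{k,\sqrt{k\log M}\}$.
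\item[(ii)] If $\log M=o(k)$, then $g(M,k,p)\ge(1-o(1))\,p(1-p)\sqrt{2k\log M}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sharp}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For all large $n$, we have $c\min\{1,\alpha+\beta\}\le\cE\le C\min\{1,\alpha+\beta\}$. In particular, $\cE\to0$ if and only if \eqref{eq:cond} holds.
\item[(b)] If $\alpha\to0$ and $\beta=o(\alpha)$, then $\cE\sim\dfrac{\sqrt{\log n}}{2d}$.
\item[(c)] If $\beta\to0$, $\alpha=o(\beta)$ and $d=o(n)$, then $\cE\sim\dfrac4{3\sqrt3}\sqrt{\dfrac{\log\Delta}d}$.
\item[(d)] If $\alpha+\beta\to\infty$, then $\cE\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We repeatedly use the identity $\beta^2/\alpha^2=64\,d\log\Delta/(27\log n)$.

\emph{Upper bounds.} If $d\ge\sqrt{\log n}$, then Theorem \ref{thm:main} gives $\cE\le\alpha+26\beta+n^{-2}$. Otherwise $\alpha>1/2$. Together with $\cE\le1$, this proves the upper bounds in (a), (b) and (d). In (c) we have $\log n=o(d\log\Delta)$ and $\log\Delta=o(d)$. Hence $\Delta\to\infty$, and the number $L$ of Lemma \ref{lem:reduce} is $O(\Delta\log\Delta)$, so $\log L\sim\log\Delta$. Thus Lemma \ref{lem:sharpgain} applies. Since $m\sim nd/2$ and $B\sim nd$, \eqref{eq:reduce} gives $\cE\le(1+o(1))\beta$.

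\emph{Lower bounds in (a)--(c).} By passing to subsequences, we may assume that one of the four cases below holds. Put $s:=\lceil2d\rceil+1\le n$. A \emph{block} is a set of $u\ge s$ vertices whose internal pairs have parameter $d/(u-1)\le1/2$, and whose pairs with outside vertices have parameter $0$. Each of its vertices has expected degree $d$.

\emph{Case 1: $\alpha\ge\beta$.} Then $d=O(\log n)$. Partition $[n]$ into $M:=\lfloor n/s\rfloor-1$ blocks of size $s$ and one last block of size in $[s,2s)$. Each of the first $M$ blocks has $k:=\binom s2$ pairs, with parameter $p:=d/(s-1)\in[1/3,1/2]$. Let $\phi$ fix the last block and permute the others optimally, keeping the order of the vertices within each block. By \eqref{eq:preserve},
\[
\frac{\e\Gamma}{nd}\ge\frac{2M\,g(M,k,p)}{nd}\sim\frac{2g(M,k,p)}{sd}.
\]
Here $\log M\sim\log n$ and $2d+1\le s\le4d$. By Lemma \ref{lem:pool}(i), the right side is at least an absolute constant times $\min\{1,\alpha\}$. If $\alpha\to0$, then $p\to1/2$, $s\sim2d$, $k\sim2d^2$ and $\log M=o(k)$. By Lemma \ref{lem:pool}(ii), the right side is then at least $(1-o(1))\alpha$. Now apply \eqref{eq:lower}.

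\emph{Case 2: $\beta>\alpha$ and $\Delta/d\to\infty$.} Put
\[
k:=\lceil3d/2\rceil,\qquad M:=\Big\lfloor\frac{\Delta}{\min\{\sqrt{\Delta/d},\,\log\Delta\}}\Big\rfloor,\qquad h:=\Big\lfloor\frac n{k+M}\Big\rfloor .
\]
Then $k=o(M)$, $M=o(\Delta)$, $\log M\sim\log\Delta$ and $hM\sim n$. Take $h$ disjoint copies of the complete bipartite graph $K_{k,M}$. Give their edges the parameter $p:=nd/(2hkM)$, and give all other pairs parameter $0$. We have $p\sim d/(2k)\in[1/5,1/3]$, and for large $n$ these parameters lie in $\cP$. In each copy, let $\phi$ fix the $k$ vertices of one side and permute the other $M$ optimally. Let it fix all remaining vertices. By \eqref{eq:preserve},
\begin{equation}\label{eq:hubs}
\frac{\e\Gamma}{nd}\ge(1-o(1))\frac{2g(M,k,p)}{d}.
\end{equation}
By Lemma \ref{lem:pool}(i), this is at least an absolute constant times $\min\{1,\beta\}$. If $\beta\to0$, then $d\to\infty$ and $p\to1/3$, and Lemma \ref{lem:pool}(ii) gives the lower bound
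\[
(1-o(1))\,\frac2d\cdot\frac29\sqrt{3d\log\Delta}=(1-o(1))\beta .
\]
Again apply \eqref{eq:lower}.

\emph{Case 3: $\beta>\alpha$, $\Delta=O(d)$ and $d=o(n)$.} Then $d\to\infty$. Put $k:=\lceil3d/2\rceil$ and $h:=\lfloor(n-s)/k\rfloor$. Arrange disjoint sets $V_1,\ldots,V_h$ of size $k$ in a cycle, and give the pairs between consecutive sets the parameter $p:=d/(2k)\to1/3$. The remaining vertices form a block, and all other pairs have parameter $0$. Every expected degree equals $d$.

Let $\phi$ fix $V_1$ and the block. For $t=2,\ldots,h$ in turn, permute $V_t$ so as to maximize the sum of $\tilde X_a\tilde Y_{\phi a}$ over the pairs between $V_{t-1}$ and $V_t$. The indicators of these pairs are independent of the earlier choices, so each step contributes $k\,g(k,k,p)$ in expectation. The pairs between $V_h$ and $V_1$, and those inside the block, are never examined and contribute $0$. Since $(h-1)k\sim n$, \eqref{eq:hubs} holds with $M=k$. As $\log k\sim\log\Delta$, we finish as in Case 2.

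\emph{Case 4: $d/n$ is bounded away from $0$.} Only (a) is relevant here. We have $\alpha=o(\beta)$ and $\log\Delta\sim\log d$. The bound follows from Theorem \ref{thm:minimax} below, whose proof does not use the present theorem.

\emph{Lower bound in (d).} Take two independent lists of $M$ independent samples from a distribution $\pi$ on $\{0,1\}^k$, and match equal entries as far as possible. If $N_w$ and $N'_w$ are the multiplicities of $w$ in the two lists, then the expected number of unmatched entries in one list is
\begin{equation}\label{eq:types}
\frac12\sum_w\e|N_w-N'_w|\le\frac12\sum_w\sqrt{2M\pi_w}\le\sqrt{2^kM}.
\end{equation}
We may assume that $\alpha\to\infty$ or $\beta\to\infty$. If $\alpha\to\infty$, use the example of Case 1, but choose $s$ with $s/d\to\infty$ and $s^2=o(\log n)$. Then \eqref{eq:types} gives $\e D_*\le k\sqrt{2^kM}+2s^2=o(n)$. If $\beta\to\infty$, then $\Delta/d\to\infty$. Use the example of Case 2, but choose $k$ with $k/d\to\infty$ and $k=o(\log\Delta)$. Then $\e D_*\le hk\sqrt{2^kM}=o(n)$. In both examples $\max_ap_a\to0$, so $\Lambda\sim nd$ and $\e\Gamma\sim nd$. By \eqref{eq:lower}, $\cE\to1$.
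\end{proof}

In the examples for (d), $\rT\to0$ while $\st(G,H,\gm)\to1$ in probability. Well below the threshold, then, the entire alignment strength can be phantom.

\section{Alignment strength and other estimators of total correlation}\label{S:minimax}

An \emph{unlabeled estimator} is a function of $(G,H)$ that is unchanged when either graph is relabeled. One example is $\st(G,H,\gm)$.

\begin{theorem}\label{thm:minimax}
Suppose that $d\to\infty$. For all large $n$, every unlabeled estimator $\hat\varrho$ satisfies
\[
\sup_{\cP}\e|\hat\varrho-\rT|\ge\frac1{12}\sqrt{\frac{\log d}{d}} .
\]
Consequently, if $\log\Delta=O(\log d)$ and $\log n=O(d\log d)$, then $\st(G,H,\gm)$ attains the minimax order of error among unlabeled estimators.
\end{theorem}

\begin{proof}
Use the blocks of Case 1 above, with $s=\lceil2d\rceil+1$. They are defined for every allowed $d$, with possibly only the last block present. Put $\rho^2:=(\log s)/(4s)$. We compare the hypothesis that all $r_a=0$ with the hypothesis that all $r_a=\rho$. Since $v_a\ge p_a/2$, the two values of $\rT$ differ by $2\rho\sum_av_a/B\ge\rho/2$.

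Let $\mathfrak G$ be the group of bijections that map blocks to blocks and map the last block to itself. Under the second hypothesis, relabel $H$ by a uniformly random element of $\mathfrak G$. This does not change $\hat\varrho$. For a set $A$ of pairs lying inside blocks, put $\chi_A:=\prod_{a\in A}\tilde X_a/\sqrt{v_a}$ and $\chi'_A:=\prod_{a\in A}\tilde Y_a/\sqrt{v_a}$. The likelihood ratio of the second law to the first is
\[
\ell=\frac1{|\mathfrak G|}\sum_{\sigma\in\mathfrak G}\ \prod_{a:\,p_a>0}\Big(1+\rho\frac{\tilde X_a\tilde Y_{\sigma a}}{v_a}\Big)
=\sum_A\frac{\rho^{|A|}}{|\mathfrak GA|}\sum_{A'\in\mathfrak GA}\chi_A\chi'_{A'},
\]
where $\mathfrak GA$ is the orbit of $A$. Under the first law the products $\chi_A\chi'_{A'}$ are orthonormal. Hence $\e\ell^2=\sum_A\rho^{2|A|}/|\mathfrak GA|$, which is the sum of $\rho^{2|A|}$ over the orbits.

Let $\mathcal U$ be the set of isomorphism types of graphs with between $2$ and $2s$ vertices, none of them isolated. Put $\Sigma:=\sum_{F\in\mathcal U}\rho^{2|F|}$, where $|F|$ is the number of edges. An orbit is determined by the multiset of nonempty types in the blocks of size $s$, together with the type in the last block. Therefore
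\[
\e\ell^2\le(1+\Sigma)\prod_{F\in\mathcal U}\big(1-\rho^{2|F|}\big)^{-1}\le e^{3\Sigma}.
\]
A type on $u$ vertices is obtained by adding edges to a spanning forest that has at least $u/2$ edges. There are at most $4^u$ unlabeled forests on $u$ vertices. Hence
\[
\Sigma\le\sum_{u=2}^{2s}4^u\rho^u(1+\rho^2)^{u^2/2}\le\sum_{u\ge2}\big(4\rho\,e^{\rho^2s}\big)^u\longrightarrow0,
\]
because $4\rho\,e^{\rho^2s}=2s^{-1/4}\sqrt{\log s}$.

The total variation distance between the two laws is at most $\frac12\sqrt{\e\ell^2-1}=o(1)$. So the two mean errors of $\hat\varrho$ sum to at least $(1-o(1))\rho/2$. One of them is at least $(1-o(1))\rho/4$, and $\rho/4\sim\sqrt{(\log d)/(128d)}$. This proves the bound. Under the two further conditions, $\alpha+\beta=O(\sqrt{(\log d)/d})$, and Theorem \ref{thm:main} gives the matching upper bound.
\end{proof}

\section{Discussion and future work}\label{S:discussion}

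The closest earlier work is \cite{FMSPL} and its two sequels. The paper \cite{FAMLP} reduces the variance of alignment strength when the natural alignment is known. The paper \cite{phantom} gives a conjecture, with experiments, on the optimized statistic for dense graphs with independent, identically distributed Bernoulli parameters. We do not prove that conjecture. Our results measure the largest possible phantom contribution over all parameters.

Whenever $\gm=\id$, statements about the natural alignment pass to $\gm$. For correlated Erd\H{o}s--R\'enyi graphs this event is well understood \cite{LFP,CK,WXY2}. Recovery of the alignment in inhomogeneous models, by other estimators, is studied in \cite{RS,DFW,Vas}. Theorem \ref{thm:main} does not depend on recovery. It applies, for example, to a stochastic blockmodel with zero edge correlation, where vertices in the same block cannot be told apart.

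The optimal overlap of two independent graphs has been studied for Erd\H{o}s--R\'enyi graphs in \cite{DDG,DGH}, and for sparse kernel models in \cite{BR,Zhu}. The upper bounds there are first moment arguments. Bollob\'as and Riordan \cite{BR} count embeddings of common subgraphs, and Zhu \cite{Zhu} treats components of the common subgraph separately. Lemma \ref{lem:unsplit} is related to these arguments, but it needs no upper bound on the individual edge probabilities. A union bound over all $n!$ bijections, using \eqref{eq:lowertail}, gives the error $O(\sqrt{(\log n)/d})$. Theorem \ref{thm:main} improves that order whenever $\Delta=n^{o(1)}$.

Several of our tools are borrowed. The set $R$ in Lemma \ref{lem:landmarks} is the classical random dominating set \cite{AS}. Appendix B uses a truncated likelihood ratio as in soft covering \cite{Cuff}, and the matrix rounding of \cite{AWR}. For a single dense block, the scale $\rho^2\asymp(\log s)/s$ in Theorem \ref{thm:minimax} and the second moment method are those of \cite{WXY1}. The expansion over unlabeled graphs appears in \cite{MWXY}. Our proof checks that this bound does not deteriorate as the number of blocks grows.

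Some questions remain. Condition \eqref{eq:cond} is necessary for consistency over the whole class, but particular models may need less, and a criterion for each sequence of parameters would be valuable. We have found only the order of $\cE$ when $\alpha$ and $\beta$ are comparable, when $\alpha+\beta$ has order $1$, or when $d$ has order $n$. We do not know whether some other unlabeled estimator is uniformly consistent below the threshold \eqref{eq:cond}. Finally, computing $\gm$ is NP-hard in general, and we have not addressed estimation in polynomial time.

\section*{Appendix}

This appendix contains the two proofs that were postponed.

\medskip
\noindent{\bf Section A: proof of Lemma \ref{lem:reduce}.} Independently for each pair $a$, let $p'_a$ equal $1$, $0$ or $p_a$, with respective probabilities $r_ap_a$, $r_a(1-p_a)$ and $1-r_a$. Given these values, draw $G$ and $H$ independently with Bernoulli parameters $p'_a$. Then
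\[
\e X_a=\e Y_a=\e p'_a=p_a,\qquad\e X_aY_a=\e(p'_a)^2=p_a^2+r_av_a .
\]
So $(G,H)$ has the required distribution. Also, $\Lambda':=2\sum_ap'_a(1-p'_a)$ has mean $\Lambda$.

Each of $\Lambda'$, $\sum_ap'_a$, $D(\id)$, $e_G$ and $e_H$ is a sum of independent $[0,1]$-valued variables and has mean at most $nd$. Apply \eqref{eq:bern} to these five sums and to the $n$ sums $\sum_{a\ni i}p'_a$. Except with probability $(2n+10)n^{-4}$, the five sums are within $\tau$ of their means, and for every $i$,
\[
1+\sum_{a\ni i}p'_a\le1+\Delta+\sqrt{8\Delta\log n}+4\log n\le1+2\Delta+6\log n\le L .
\]
In particular, the $p'_a$ then form an independent $(m,L)$-model. Conditionally on any values of the $p'_a$ that form such a model, the hypothesis gives $D_*\ge\Lambda'-\gamma$ except with probability $n^{-3}$. Together with \eqref{eq:denom}, this proves \eqref{eq:sandwich}, with total failure probability at most $n^{-2}$.

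On this event, every $\phi$ with $D(\phi)\le D(\id)$ has $|D(\phi)-\Lambda|\le\gamma+\tau$. Since $\Lambda\le B$,
\[
\Big|\frac{D(\phi)}{\bar D}-\frac\Lambda B\Big|\le\frac{|D(\phi)-\Lambda|+|B-\bar D|}{\bar D}\le\frac{\gamma+3\tau}{B-2\tau}.
\]
This is \eqref{eq:reduce}. \qed

\medskip
\noindent{\bf Section B: proof of Lemma \ref{lem:pool}.} Put $v:=p(1-p)\ge5/36$, and fix $\epsilon\in(0,1/3)$. Let
\[
\rho:=\tfrac12\min\big\{1,\sqrt{(\log M)/k}\big\}\ \text{ for (i)},\qquad
\rho:=\sqrt{(2-6\epsilon)(\log M)/k}\ \text{ for (ii)}.
\]
In both cases $\rho\le1/2$ eventually, and $k\rho^2$ has the order of $\min\{k,\log M\}$. Implied constants may depend on $\epsilon$. It suffices to prove that $g(M,k,p)\ge(1-o(1))k\rho v$, since in (ii) we may then let $\epsilon\to0$.

Let $x$ and $y$ be independent copies of $x_1$. The variables $\zeta_l:=x(l)y(l)/v$, for $l\in[k]$, lie in $[-1,5]$ and have mean $0$ and variance $1$. Define
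\[
\ell(x,y):=\prod_{l=1}^k(1+\rho\zeta_l).
\]
The average of $\ell$ over either argument is $1$. Let $\Q$ be the law with density $\ell$. The $\zeta_l$ remain independent under $\Q$. The $\Q$-mean of $\log(1+\rho\zeta_l)$ is at most $\rho^2$, and it equals $\rho^2/2+O(\rho^3)$. Its variance is $O(\rho^2)$. So under $\Q$, the variable $\log\ell$ eventually has mean at most $(1-2\epsilon)\log M$, and it has variance $O(\log M)$. By Chebyshev's inequality, the event $A:=\{\ell\le M^{1-\epsilon}\}$ has $\Q(A)\to1$.

Under $\Q$, the product $\langle x,y\rangle$ has mean $k\rho v$ and second moment at most $k+k^2\rho^2=O(k^2\rho^2)$. By the Cauchy--Schwarz inequality, $\e_\Q[\langle x,y\rangle\mathbf 1_A]=(1+o(1))k\rho v$. Put
\[
c_{ij}:=\langle x_i,y_j\rangle,\qquad w_{ij}:=\frac1M\,\ell(x_i,y_j)\,\mathbf 1_A(x_i,y_j).
\]
Then
\begin{equation}\label{eq:frac}
\e\sum_{i,j}w_{ij}c_{ij}=(1+o(1))Mk\rho v .
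\end{equation}

The matrix $w$ is nearly doubly stochastic. A row sum $R_i$ has mean $\Q(A)$. Given $x_i$, its terms are independent, its mean is at most $1$, and its variance is at most $M^{-\epsilon}$. Hence
\[
\e(R_i-1)^2\le2(1-\Q(A))+M^{-\epsilon}\longrightarrow0 .
\]
The same holds for the column sums $C_j$. So $\nu:=\sum_i|R_i-1|+\sum_j|C_j-1|$ satisfies $\e\nu^2=o(M^2)$.

Scale down to sum $1$ each row whose sum exceeds $1$, and then do the same for the columns. This removes mass at most $\nu$, and leaves a doubly substochastic matrix of total mass at least $M-2\nu$. Adding a nonnegative matrix of mass at most $2\nu$ makes it doubly stochastic. By Birkhoff's theorem the result is a mixture of permutation matrices. With $c_*:=\max_{i,j}|c_{ij}|$, we obtain
\[
\max_\sigma\sum_ic_{i,\sigma(i)}\ge\sum_{i,j}w_{ij}c_{ij}-3\nu c_* .
\]
Finally, $c_*\le k$, and Hoeffding's inequality gives $\p[c_*>t]\le2M^2e^{-t^2/(2k)}$. Hence
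\[
\e c_*^2=O(\min\{k^2,k\log M\})=O(k^2\rho^2),
\]
and so $\e[\nu c_*]=o(Mk\rho)$. Together with \eqref{eq:frac}, this gives $g(M,k,p)\ge(1-o(1))k\rho v$. \qed

\end{document}
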